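# What Is a Second Offer Worth? Doubly Logarithmic Bounds for Stochastic Coupon Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic coupon probing, a firm with a hard budget recruits seed users by offering them coupons, and it may return with a larger coupon to a user who declined. We ask how much this ability to return is worth. Suppose that the influence function is XOS, that is, a maximum of monotone submodular functions. Our main result is that, on $n$ users, unlimited interleaved offers beat a single offer per user by a factor of at most $O((\log\log n)^2/\log\log\log n)$. This also holds when the number of probed users is capped. A doubly logarithmic loss is necessary: policies that visit each user at most $K$ times can lose a factor $\Omega(\log\log n/(K\log\log\log n))$, however many offers they make in each visit. For submodular influence, we show that one offer recovers a tight $1-1/e$ fraction of the value of unlimited consecutive offers, and that $K$ offers recover $1-1/(2K)$, which is tight up to $O(1/K^2)$.

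## 1 Introduction

A firm that seeds a product through a social network rarely knows how large an incentive each user needs. One remedy is to start low, and to come back with a better coupon once it is clear which of the reluctant users matter. Coming back has a cost. It annoys users, and it teaches them to refuse coupons that they would otherwise take. A policy that makes one take-it-or-leave-it offer to each user has neither drawback.

Tang [16] formalized this setting as *stochastic coupon probing*. An inner constraint bounds the total value of the redeemed coupons, and an outer constraint allows at most $K$ offers per user, where $K$ is a constant. For submodular influence, Tang gives a constant-factor policy in which all offers to the same user are consecutive. This leaves two questions. How much is lost by keeping $K$ small? And is it true in general that there is little to gain from leaving a user and returning later?

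We study both questions for XOS influence functions. Such functions arise when the firm chooses the best of several campaigns after seeing its seeds, or when it can use only a compatible subset of them. For this class the usual proof methods fail. A benchmark that knows all thresholds can exceed the best policy by a nearly logarithmic factor [3], and non-adaptive policies can fall short by a similar factor [11]. We therefore compare the two classes of adaptive policies directly, with the following results.

1. One offer per user is within a factor $O((\log\log n)^2/\log\log\log n)$ of the best policy with unlimited offers (Theorem 4.7). This remains true if at most $W$ users may be probed (Theorem 6.1). We assume nothing about the acceptance probabilities or the size of the market.
2. With at most $K$ visits per user, the loss can be $\Omega(\log\log n/(K\log\log\log n))$, even for identically distributed thresholds (Theorem 5.3). Thus a constant $K$ and consecutive probing each lose an unbounded factor beyond submodularity.
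3. For submodular influence, we determine the value of the offers within one visit, exactly for $K=1$ and to first order for large $K$ (Theorem 6.2).

The first two results show that the worst-case value of repeated offers is $(\log\log n)^{\Theta(1)}$. The two bounds still differ by a factor $\log\log n$. Like bounds on adaptivity gaps, our results concern the existence of policies, and we make no claim about running time.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 constructs the single-offer policy, and Section 5 proves the lower bound. Section 6 contains the extensions, and Section 7 concludes. Table 1 collects the main notation.

**Table 1: Notation.**

| Notation | Meaning |
|---|---|
| $\mathcal V,\ \mathcal C,\ B$ | users, coupon values, budget |
| $I(\mathcal U)$ | influence of the seed set $\mathcal U$ |
| $p_v(z)$ | probability that $v$ accepts the largest coupon of value at most $z$ |
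| $\mathrm{OPT}_K$ | optimum with at most $K$ offers per user |
| $\mathrm{VIS}_K$ | optimum with at most $K$ visits per user |
| $\mathrm{CON}_K$ | optimum with one visit per user, of at most $K$ offers |
| $h_e,\ c_e$ | success probability and price of coin $e$ |
| $O_k,\ z_k$ | the coins of weight $2^{-k}$, and their price ceiling |

## 2 Related Work

This paper touches three lines of research. The first is incentive allocation for influence maximization [12]. The closest work is [16], whose model we use.

The second is budget-feasible procurement, where a single-offer policy is called a sequential posted pricing. Balkanski and Hartline [4] study such pricings with known priors. For submodular values, Charalampopoulos et al. [7, 8] show that posted prices obtain a constant fraction of the offline optimum. Repeated offers are therefore worth only a constant factor for submodular influence in our basic model. For XOS values, [8] proves a nearly logarithmic lower bound against the offline optimum in the secretary model.

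The third is stochastic probing [10], where each element is probed once. The adaptivity gap is constant for submodular objectives [6, 11] and polylogarithmic for XOS objectives [11, 13, 15]. Chawla, Christou and Dang [9] bound a related "commitment gap" through an ex ante relaxation. We know of no earlier comparison of one offer with many offers for XOS objectives.

We borrow the following ideas.

- Rubinstein and Singla [15] process value classes from large to small, since a few large elements carry little information. They also obtain lower bounds by forcing the opposite order. Both of our main proofs use this principle.
- Hiding a structured set inside a random set, and then sampling from the posterior, comes from proofs of the spread lemma [1, 14]. We develop a sequential version of this argument.
- The random price used for $K=1$ in Section 6.2 is known from robust pricing [5] and large-market procurement [2].

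## 3 Preliminaries and Problem Formulation

### 3.1 XOS Functions and Relative Entropy

A function $I:2^{\mathcal V}\to\mathbb R_{\ge0}$ is *XOS* if $I(\mathcal U)=\max_{a}\sum_{v\in\mathcal U}a_v$, where $a$ ranges over a finite family of nonnegative vectors called *clauses*. XOS functions are monotone and subadditive. Every monotone submodular function with $I(\emptyset)=0$ is XOS.

Entropies use natural logarithms. Let $\varphi(r)=r\ln r-r+1\ge0$. For distributions $Q\ll P$ on a finite set,
$$\mathrm{KL}(Q\|P)=\sum_xP(x)\,\varphi\big(Q(x)/P(x)\big),$$
so each term of the sum is a lower bound on the divergence. We use three elementary estimates:
$$\varphi(r)\ge r(\ln r-1),\qquad \varphi(r)\ge r\ \text{ for } r\ge e^2,\qquad \varphi(r)\ge\tfrac18\ \text{ for } r\le\tfrac12. \tag{1}$$

### 3.2 Models

There are $n$ users, a budget $B>0$ and a finite set $\mathcal C\subseteq[0,B]$ of coupon values. Coupon $c$ has attractiveness $p_{v,c}$ to user $v$, nondecreasing in $c$. The hidden thresholds $\sigma_v$ are independent and uniform on $(0,1]$.

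User $v$ accepts an offer of $c$ exactly when $\sigma_v\le p_{v,c}$. She then becomes a *seed*, is paid $c$, and receives no further offers. A rejected offer costs nothing.

A policy chooses its offers adaptively, possibly at random, and its total payment may never exceed $B$. Its utility is $\mathbb E[I(\mathcal U)]$, where $\mathcal U$ is the final seed set. A *visit* is a maximal run of consecutive offers to one user.

### 3.3 Problem Formulation

The optima in Table 1 satisfy
$$\mathrm{OPT}_1=\mathrm{CON}_1\le \mathrm{CON}_K\le\mathrm{OPT}_K\le\mathrm{VIS}_K\le\mathrm{OPT}_\infty .$$
Here $\mathrm{OPT}_K$ and $\mathrm{CON}_K$ are the values of problems P.A and P.B of [16]. Each optimum is attained by a deterministic policy that never makes an offer that is certain to be rejected. Our goal is to bound $\mathrm{OPT}_\infty/\mathrm{OPT}_1$.

**A small example.** Take three users, $I(\mathcal U)=|\mathcal U|$, $\mathcal C=\{1,2\}$ and $B=3$. Each user accepts coupon 1 with probability $1/2$ and always accepts coupon 2. Offer 1 to everyone, and then return to one user with coupon 2 if the budget allows. This yields 2 seeds in expectation, whereas backward induction gives $\mathrm{OPT}_1=15/8$.

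## 4 A Single-Offer Probing Policy

**Overview.** We use the better of two policies. ALG I handles users whose individual influence is large. ALG II replays an optimal unrestricted policy, making some of its acceptances real and simulating the others.

The difficulty is that a cheap offer uses up a user whom the optimal policy may later want at a higher price. Assigning each user one of $O(\log n)$ price levels at random avoids this conflict, but it loses a logarithmic factor. Instead, we replay the optimal policy once for each of several well-separated weight classes, heaviest first. Prices then decrease over time, and one offer can serve a whole decreasing sequence of prices.

A replay cannot afford every acceptance, and it does not know in advance which acceptances will be useful. We therefore hide the useful ones in a sparse random sample and generate the run conditionally on that sample. An entropy bound shows that many useful acceptances can be made real.

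Throughout this section we scale $I$ so that $\mathrm{OPT}_\infty=1$. We may assume that $n$ is large, since $\mathrm{OPT}_\infty\le\sum_vI(\{v\})p_v(B)\le n\,\mathrm{OPT}_1$. Set
$$J=\lceil\log_2(64n)\rceil,\qquad \eta=J^{-4},\qquad\theta=J^{-8},\qquad\lambda=\ln(1/\theta),\qquad z_k=64B\,2^{-k}.$$

### 4.1 ALG I: One Large Coupon

Call $v$ *heavy* if $I(\{v\})>1/128$. ALG I offers the largest coupon to the heavy users in decreasing order of $I(\{v\})$ and stops at the first acceptance. This is the large-coupon policy of [16].

**Lemma 4.1.** *If ALG I has utility below $1/256$, then under any policy the sum of $I(\{v\})$ over the heavy seeds has expectation at most $1/128$.*

*Proof.* By the hypothesis, with probability at least $1/2$ no heavy user would accept the largest coupon. If exactly one would, ALG I recruits her. Its utility is therefore at least $\frac12\sum_{v\text{ heavy}}I(\{v\})p_v(B)$, and this sum bounds the expectation in question. ∎

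We assume the hypothesis of Lemma 4.1 throughout Section 4.2.

### 4.2 ALG II: Replaying the Optimal Policy

#### 4.2.1 The reference tree

A *coin* is a pair $e=(v,j)$ with $1\le j\le J$. Coins succeed independently, with probability
$$h_e=1/(2^j-1)\in[2^{-j},2^{1-j}].$$
The price $c_e$ is the smallest coupon $c$ with $p_{v,c}\ge2^{-j}$. Only coins for which such a coupon exists will be inspected.

**Lemma 4.2.** *There is a deterministic decision tree that inspects each coin at most once and, at each leaf, specifies disjoint sets $O_7,\dots,O_J$ of inspected successful coins, such that:*

- **(T1)** *The successful coins on a path belong to distinct users, and their prices sum to at most $B$.*
- **(T2)** *Every $e\in O_k$ has $c_e\le z_k\le B/2$.*
- **(T3)** *The sum $\sum_k2^{-k}|O_k|$ is always at most $3$, and its expectation is at least $1/5$.*
- **(T4)** *For any subsets $D_k\subseteq O_k$, the users of $\bigcup_kD_k$ have influence at least $\sum_k2^{-k}|D_k|$.*

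*Proof.* *Restarting.* After any history of a feasible policy, the set of seeds recruited later has expected influence at most 1. To see this, simulate the continuation on a fresh instance. For each user, let $q$ be the largest attractiveness rejected in the simulation, including the given history. Let $r\le q$ be the largest that she has really rejected. An offer of attractiveness $p>q$ should succeed with probability $(p-q)/(1-q)$, which is at most $(p-r)/(1-r)$. Make the real offer with probability equal to the ratio of these two numbers, and otherwise record a rejection. This is a feasible policy that reproduces the continuation.

*Weights.* Run an optimal policy, and stop it once its seed set has influence at least 2. By Markov's inequality this happens with probability at most $1/2$. Subadditivity and the previous paragraph show that the resulting seed set $\mathcal U$ has $\mathbb E[I(\mathcal U)]\ge1/2$.

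Give each $v\in\mathcal U$ its weight $a_v\le I(\{v\})$ in a clause that attains $I(\mathcal U)$. Discard the following seeds:

- heavy seeds, whose expected total weight is at most $1/128$;
- seeds with $a_v<1/(32n)$, whose total weight is at most $1/32$;
- seeds paid more than $32Ba_v$, whose total weight is at most $1/32$;
- other seeds with $\sigma_v\le2^{-J}$, whose expected total weight is at most $n2^{-J}/128$.

The remaining weight has expectation at least $2/5$. It is always at most $2+1/128$, because the influence was below 2 before the last seed arrived. Round each remaining weight down to a power $2^{-k}$. Then $7\le k\le J$, and the seed was paid at most $z_k$.

*Coins.* Generate the thresholds as follows. With probability $2^{-J}$, declare $v$ exceptional and draw $\sigma_v$ uniformly from $(0,2^{-J}]$. Otherwise draw $\xi_{v,j}$ uniformly from $(2^{-j},2^{1-j}]$ for each $j$. Put $\sigma_v=\xi_{v,j}$ for the largest $j$ whose coin succeeds; the coin with $j=1$ always does. This makes $\sigma_v$ uniform.

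Fix all of this randomness except the coins, in a way that keeps the expected rounded weight at least $1/5$. To answer an offer $(v,c)$ to a non-exceptional user, inspect her uninspected coins with $\xi_{v,j}\le p_{v,c}$ in decreasing order of $j$, until one succeeds. She accepts exactly when one does. The successful coin $e$ has $c_e\le c$, since $p_{v,c}>2^{-j}$. Let $O_k$ consist of the successful coins of the remaining seeds of rounded weight $2^{-k}$. Properties (T1)–(T4) follow. ∎

#### 4.2.2 Many tests from one offer

Each coin $e$ has a *cheap test*, with mean $\eta h_e$, and a *costly test*, with mean $h_e/8$. Let $Z$ be a vector of independent Bernoulli variables with these means.

Every query to a test carries a price *tag*. The tag of a cheap query is $c_e$. The tag of a costly query is at least $c_e$, and the tags of successive costly queries must be nonincreasing. We ignore the budget until Section 4.3.

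**Lemma 4.3.** *Any adaptive sequence of queries can be answered with at most one offer per user, so that:*

1. *The answers are distributed as the corresponding entries of $Z$.*
2. *When a test of $v$ is answered 1, user $v$ is a seed.*
3. *An offer made during a query is worth at most the tag. If it is accepted, the query is answered 1 with probability at least $1/8$, whatever the past.*

*Proof.* A repeated query receives its earlier answer and causes no offer. Give each user an independent type. She is *flexible* with probability $1/2$, has type $j$ with probability $2\eta$ for each $j\le J$, and is idle otherwise. Also draw $u_v$ uniformly from $[0,1]$.

A cheap query to $(v,j)$ *matches* if $v$ has type $j$. A costly query matches if $v$ is flexible. A matching query to $(v,j)$ with tag $z$ triggers an offer if $v$ has had no offer and $u_v\le2^{-j}/p_v(z)$. The offer is the largest coupon of value at most $z$.

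Fix a sequence of distinct queries to $v$, with levels $j_i$, tags $\zeta_i$ and means $s_i$. Let $E_i$ be the event that query $i$ matches, $u_v\le2^{-j_i}/p_v(\zeta_i)$ and $\sigma_v\le p_v(\zeta_i)$. On $E_i$, user $v$ is a seed after query $i$, because any earlier offer to her had a tag of at least $\zeta_i$. Moreover:

- For a cheap query, $\Pr[E_i]=2\eta2^{-j_i}\in[s_i,2s_i]$, and $E_i$ is disjoint from all the other events.
- For a costly query, $\Pr[E_i]=2^{-j_i}/2\in[2s_i,4s_i]$.

Costly queries have distinct levels. Hence, in any set of them, the largest $\Pr[E_i]$ is at least the sum of their means. It follows that
$$\Pr[v\text{ is a seed after query }i]\ge s_1+\dots+s_i. \tag{2}$$

The first answer 1 should occur at query $i$ with probability $t_i=s_i\prod_{i'<i}(1-s_{i'})$. All the means of $v$ sum to at most $1/2$, so $s_i/2\le t_i\le s_i$. Let $N_i\subseteq E_i$ be the event that $v$ becomes a seed during query $i$. On $N_i$, answer 1 with probability $\min\{1,t_i/\Pr[N_i]\}\ge1/8$, using a fresh random choice.

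If this supplies less than $t_i$, obtain the remainder by a fresh random choice on the event that $v$ was already a seed and all her answers so far were 0. By (2) and induction, that event has enough probability. In all other cases up to her first 1, answer 0. After her first 1, answer with fresh Bernoulli variables.

For each fixed sequence, the answers of $v$ are now independent with the right means. They depend only on that sequence and on randomness private to $v$. The probability of any adaptive transcript therefore factors over the users and equals its probability under $Z$. ∎

#### 4.2.3 The policy

By Lemma 4.3, we may describe and analyze ALG II as a procedure that queries a vector $Z$ drawn in advance.

Let $m_k=\mathbb E|O_k|$ and $g=\lceil5\log_2J\rceil$. By (T3), some residue class $\mathcal K\subseteq\{7,\dots,J\}$ modulo $g$ satisfies
$$\sum_{k\in\mathcal K}2^{-k}m_k\ge\frac1{5g}. \tag{3}$$
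For $k\in\mathcal K$, let $Y_k=(O_{k'})_{k'\in\mathcal K,\,k'<k}$, and let $H_k$ be its entropy. There are $nJ$ coins and $|O_{k'}|\le3\cdot2^{k'}$, so
$$H_k\le6\cdot2^{k-g}\ln(nJ+1)=O(2^kJ^{-4}). \tag{4}$$

A *marked run* for class $k$ is a run of the tree in which every coin of $O_k$ is marked, and every other successful coin is marked independently with probability $\theta$. Each step has one of three outcomes: failure, unmarked success or marked success.

The *state* before a step consists of $Y_k$ and the earlier outcomes. It determines the next coin $e$. Define
$$\alpha=\Pr[e\in O_k\mid\text{state}],\qquad\beta=\Pr[e\text{ succeeds},\ e\notin O_k\mid\text{state}],\qquad\mu=\alpha+\theta\beta .$$
Given the state, the three outcomes have probabilities
$$\big(1-\alpha-\beta,\ (1-\theta)\beta,\ \mu\big). \tag{5}$$

ALG II has one phase for each $k\in\mathcal K$, in increasing order. Phase $k$ takes the value of $Y_k$ produced by the earlier phases. It generates a marked run from the root, treating each coin $e$ as follows.

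*Step 1.* If $\alpha=0$, draw the outcome from (5) and move to the next coin. Otherwise $c_e\le z_k$ by (T2).

*Step 2.* If $\mu\le\eta h_e/2$, select the cheap test of $e$. Otherwise select its costly test, with tag $z_k$. Let $s$ be the mean of the selected test. Let $\nu$ be the probability that it equals 1, given $Y_k$ and the history of the current phase only.

*Step 3.* Query the test with probability $\min\{1,\mu/\nu\}$, read as 1 if $\nu=0$. If the answer is 1, the outcome is a marked success, and we say that $e$ is *bought*.

*Step 4.* If $e$ is not bought, draw its outcome so that the overall probabilities are those in (5). This is possible because $e$ is bought with probability $\min\{\mu,\nu\}\le\mu$.

The leaf reached by the phase determines $O_k$, which is passed on together with $Y_k$.

Given $Y_k$ and the history of the phase, every outcome follows (5). By induction over the phases, $Y_k$ and the generated run therefore have exactly the law of a marked run. In particular, the sets $(O_k)_{k\in\mathcal K}$ produced by ALG II all belong to a single leaf.

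Let $D_k$ be the set of coins of $O_k$ that are bought in phase $k$, and let
$$X=\sum_{k\in\mathcal K}2^{-k}|D_k|\le3 .$$
Below, $\sum_t$ denotes a sum over the steps of phase $k$. Let $d_t$ be the divergence of (5) from $(1-h_e,\ (1-\theta)h_e,\ \theta h_e)$. Let $d'_t=\mathrm{KL}(\mathrm{Ber}(\nu)\|\mathrm{Ber}(s))$ if step $t$ makes a query, and $d'_t=0$ otherwise.

**Lemma 4.4.** *We have $\mathbb E\sum_td_t=\lambda m_k+H_k$ and $\mathbb E\sum_td'_t\le H_k$.*

*Proof.* Let $Q$ be the law of a marked run. Let $P$ be the law obtained when every success is marked independently with probability $\theta$. Each run $\rho$ in the support of $Q$ determines $Y_k$, and
$$\frac{Q(\rho\mid Y_k)}{P(\rho)}=\frac{\theta^{-|O_k|}}{Q(Y_k)} .$$
Taking expected logarithms and applying the chain rule gives the first claim.

Given $Y_k$, the phase is a fixed randomized procedure that queries each entry of $Z$ at most once. If it were run on a copy of $Z$ independent of $Y_k$, each answer would be $\mathrm{Ber}(s)$. By the chain rule, $\mathbb E\sum_td'_t$ is the expected divergence between the histories of the phase in these two experiments. By data processing, this is at most the mutual information of $Z$ and $Y_k$, which is at most $H_k$. ∎

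**Lemma 4.5.** *We have $\mathbb E|D_k|\ge\frac{\ln\lambda}{8\lambda}m_k-5H_k$.*

*Proof.* Consider a step with $\alpha>0$. Once its outcome is a marked success, the law of the later outcomes does not depend on whether the coin was bought. The coin therefore enters $D_k$ with conditional probability $(\alpha/\mu)\min\{\mu,\nu\}$.

If $\nu<\min\{\mu,s/2\}$, then the test is certainly queried, and $d'_t\ge s/8$ by (1). Thus in every case
$$\min\{\mu,\nu\}\ge\min\{\mu,s/2\}-4d'_t .$$
Put $x=\mu/h_e$ and $\psi(x)=\min\{1,1/(16x)\}$. For both kinds of test, $\min\{\mu,s/2\}=\mu\psi(x)$. Lemma 4.4 now gives
$$\mathbb E|D_k|\ge\mathbb E\sum_t\alpha\,\psi(x)-4H_k. \tag{6}$$

The marked outcome alone shows that
$$d_t\ge\theta h_e\,\varphi(x/\theta)\ge\alpha\max\{\lambda+\ln x-1,\ 0\}.$$
Since $\mathbb E\sum_t\alpha=m_k$, the term $\lambda m_k$ in Lemma 4.4 cancels, and
$$\mathbb E\sum_t\alpha\max\{\ln x-1,\ -\lambda\}\le H_k. \tag{7}$$

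For large $\lambda$ and every $x>0$,
$$\max\{\ln x-1,\ -\lambda\}+2\lambda\psi(x)\ge\tfrac14\ln\lambda .$$
Indeed, the left side is at least $\lambda$ when $x\le1/16$. It is at least $\sqrt\lambda/8-4$ when $1/16<x<\sqrt\lambda$, and at least $\frac12\ln\lambda-1$ when $x\ge\sqrt\lambda$. Multiply this inequality by $\alpha$, sum over the steps, and apply (7) and (6). ∎

Let $N$ be the sum, over all phases $k$, of the tags of the coins that are bought in phase $k$ but do not lie in $O_k$.

**Lemma 4.6.** *We have $\mathbb E[N]=O(B/J^2)$.*

*Proof.* Fix a phase. Every coin counted by $N$ is a success outside $O_k$ that received a random mark. By (T1), those bought through cheap tests have expected total tag at most $\theta B$.

A costly step produces such a coin with conditional probability at most $\theta\beta$. We compare this with $d_t$, using (1).

- If $\beta\ge8h_e$, the unmarked outcome gives $d_t\ge(1-\theta)\beta$, so $\theta\beta\le2\theta d_t$.
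- Otherwise $\theta\beta\le8\theta h_e\le16(\theta/\eta)\mu$. Also $d_t\ge\mu$, because $\mu/(\theta h_e)\ge\eta/(2\theta)\ge8$.

In both cases $\theta\beta\le16J^{-4}d_t$. By Lemma 4.4, (4) and $m_k\le3\cdot2^k$, the costly steps contribute at most
$$16J^{-4}z_k(\lambda m_k+H_k)=O(B\lambda J^{-4}).$$
There are at most $J$ phases. ∎

### 4.3 Putting the Pieces Together

To respect the budget, ALG II halts right after the query during which its total payment first exceeds $B/2$. Every tag is at most $B/2$, so the halted policy is feasible.

**Theorem 4.7.** *For every XOS influence function,*
$$\mathrm{OPT}_\infty\le O\!\left(\frac{(\log\log n)^2}{\log\log\log n}\right)\mathrm{OPT}_1 .$$

*Proof.* If ALG I has utility at least $1/256$, we are done. Otherwise, view the halted ALG II as a prefix of the execution that ignores the budget. For that execution, Lemma 4.5, (3) and (4) give
$$\mathbb E[X]\ge\frac{\ln\lambda}{40\lambda g}-O(J^{-3}). \tag{8}$$

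Let $X'$ be the part of $X$ that comes from coins bought within the prefix. Their users are seeds by Lemma 4.3(2). By (T4), the halted policy therefore obtains influence at least $X'$. Since $X\le3$,
$$\mathbb E[X]\le\mathbb E[X']+3\Pr[\text{halt}]. \tag{9}$$

Let $T$ be the total tag of the queries in the prefix during which an offer is accepted. By Lemma 4.3(3), $\mathbb E[T]$ is at most 8 times the expected total tag of the queries in the prefix that are answered 1. Each of these queries buys a coin, and a coin of $D_k$ has tag at most $z_k=64B2^{-k}$. Hence
$$\mathbb E[T]\le8\big(64B\,\mathbb E[X']+\mathbb E[N]\big). \tag{10}$$

Halting requires $T>B/2$. Markov's inequality and Lemma 4.6 give $\Pr[\text{halt}]\le1024\,\mathbb E[X']+O(J^{-2})$. Substituting this into (9) and using (8), we obtain $\mathbb E[X']=\Omega(\ln\lambda/(\lambda g))$. Both $\lambda$ and $g$ are $\Theta(\log\log n)$, which proves the theorem. ∎

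## 5 A Lower Bound

**Overview.** The instance has $L$ stages with increasing prices. The outcome of each stage selects a small random part of the current population, and only this part is useful in the next stage. A policy that may return simply follows the shrinking population. A policy with few visits cannot tell in advance whom to save for later, so it must divide its visits among the stages.

### 5.1 The Instance

Notation in this section is independent of Section 4. For a large integer $L$ and $1\le i\le L$, set
$$M=L^{4L},\quad m_i=L^{4L-i},\quad q=12L,\quad \tau=2L^{2L},\quad R=2^{L^{2L}},\quad n=R^{L+1},\quad N_i=n/R^{i-1}.$$
The budget is $B=L$. The coupons are $c_i=1/m_i$, and $c_i$ has attractiveness $p_i=m_i/N_i$ to every user. Put $p_0=0$. Note that $p_{i-1}\le(L/R)p_i$.

A *word* for stage $i$ is a map $w_i:[m_i]\to[q]$. A *history* of length $i$ is a sequence $(w_1,\dots,w_i)$, and it is *full* if $i=L$. The number of histories of all lengths is at most $2^M=R^{\tau/2}$.

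Every history $h$ has a population $V_h$. The empty history has population $\mathcal V$. The population of $(h,w_i)$ keeps each user of $V_h$ independently with probability $1/R$. For each $i$, every user also receives an independent uniform *$i$-th label* in $[m_i]\times[q]$.

Let $h$ have length $i-1$ and let $A\subseteq V_h$. We say that a word $w_i$ *avoids* $A$ if some full history $w$ extending $(h,w_i)$ satisfies
$$\frac{|A\cap V_w|}{|V_w|}<\frac{|A|}{|V_h|}-\frac1L .$$

**Lemma 5.1.** *The populations and labels can be fixed so that:*

- **(P1)** *For $h$ of length $i-1$, each possible $i$-th label is held by between $N_i/(2m_iq)$ and $2N_i/(m_iq)$ users of $V_h$. Every full history $w$ has $|V_w|\ge R/2$.*
- **(P2)** *No set of $\tau$ users is contained in the populations of $2L+4$ distinct histories of the same length.*
- **(P3)** *For every non-full history $h$ and every $A\subseteq V_h$, fewer than $n$ words avoid $A$.*

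*Proof.* Each count in (P1) is binomial with mean at least $R/(Mq)$. A Chernoff bound and a union bound show that (P1) fails with probability $o(1)$.

A user lies in $d\ge2$ given populations of the same length with probability at most $R^{-d}$. With $d=2L+4$, property (P2) fails with probability at most $n^\tau2^{Md}R^{-\tau d}=R^{-\tau}$.

For (P3), condition on $V_h$. Fix $A$ and $n$ full extensions of $h$ with distinct $i$-th words. Their populations are independent, and each is a uniform subset of $V_h$ given its size. By Hoeffding's inequality for sampling without replacement, each has size at least $R/2$ and witnesses avoidance with probability at most $e^{-R/L^2}$. So (P1) holds and (P3) fails with probability at most $2^M2^n2^{Mn}e^{-nR/L^2}=o(1)$. ∎

Fix such a choice. For a full history $w$, user $v$ *fills slot $(i,a)$* if $v\in V_{(w_1,\dots,w_{i-1})}$ and her $i$-th label is $(a,w_i(a))$. Define
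$$I(\mathcal U)=\max_w\ \sum_{i=1}^L\frac1{m_i}\,\big|\{a\in[m_i]:\text{some user of }\mathcal U\text{ fills }(i,a)\}\big| .$$
This is a maximum of weighted coverage functions, so it is XOS. Also $I\le L$, and no policy can recruit more than $B/c_1=M$ seeds.

### 5.2 Analysis

**Lemma 5.2.** *In this instance, $\mathrm{OPT}_\infty\ge L/7$ and $\mathrm{VIS}_K\le12K+41$.*

*Proof.* *Unlimited offers.* Build a history stage by stage. Suppose that the current history $h$ has length $i-1$. For each $a\in[m_i]$, offer $c_i$ to the non-seeds of $V_h$ whose $i$-th label begins with $a$, until one accepts. Let $w_i(a)$ be the second coordinate of her label, or an arbitrary value if nobody accepts.

Each stage costs at most 1. Each slot has at least $N_i/(2m_i)-M\ge N_i/(3m_i)$ candidates. Each candidate accepts with conditional probability at least $p_i-p_{i-1}\ge p_i/2$. So each slot is filled with probability at least $1-e^{-1/6}>1/7$.

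*At most $K$ visits.* Fix an optimal deterministic policy. The *rank* of a visit is the index of the last coupon that it would offer if all its offers were rejected. The rank is known when the visit begins, and successive visits to a user have increasing ranks. A rank-$i$ visit ends in acceptance with conditional probability at most $p_i$. A seed inherits the rank of the visit that recruited her.

We show that each of three events holds with probability $1-o(1/L)$.

**(E1)** *Every seed of rank $i$ is paid $c_i$.*

In a rank-$i$ visit, the probability that a smaller coupon is accepted is at most $p_{i-1}/(p_i-p_{i-1})\le2L/R$ times the probability that $c_i$ is accepted. The expected number of violations is thus at most $2LM/R$.

**(E2)** *For every $i\le L$ and every $h$ of length $i-1$, fewer than $\tau$ users of $V_h$ have $\sigma_v\le p_{i-1}$.*

The expected number of such users is at most $2M/R$. The failure probability is therefore at most $2^M(2M/R)^\tau=(2M/\sqrt R)^\tau$.

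For the third event, let $h$ have length $i-1$. Call $h$ *listed* once $V_h$ contains $\tau$ seeds of rank $i$. By (P2), at most $L(2L+4)M^\tau$ histories are ever listed. For $0\le k\le L$, let $A_h^k$ consist of the first $\lfloor k|V_h|/L\rfloor$ users of $V_h$ to receive a rank-$i$ visit. This set is *complete* once that many such visits have ended. For $1\le k\le L$, we start the following counters.

- (a) When $h$ becomes listed, start counting acceptances in rank-$i$ visits to users of $A_h^k$.
- (b) When $h$ is listed and $A_h^k$ is complete, start one counter for each word $w_i$ that avoids $A_h^k$. It counts acceptances in rank-$i$ visits to users of $V_h$ whose $i$-th label has the form $(a,w_i(a))$.

**(E3)** *Every counter of kind (a) stays below $12km_i/L$, and every counter of kind (b) stays below $m_i/L$.*

Each counter starts at a stopping time, and whether it watches a visit is known when that visit begins. By (P1), it is conditionally dominated by a binomial variable. The mean of this variable is at most $2km_i/L$ in case (a), and at most $2m_i/q=m_i/(6L)$ in case (b).

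A binomial variable reaches $y$ with probability at most $2^{-y}$ whenever $y$ is at least six times its mean. Each counter therefore fails with conditional probability at most $2^{-L^{3L-1}}$. By (P3), at most
$$L^2(2L+4)M^\tau(n+1)=2^{O(L^{2L+1}\log L)}$$
counters are ever started. A union bound over the counters, in their order of creation, proves the claim for (E3).

Now assume (E1)–(E3), and fix any full history $w$. For stage $i$, write $h=(w_1,\dots,w_{i-1})$. Let $k_i$ be the largest $k$ such that $A_h^k$ is eventually complete and $w_i$ does not avoid it. The value $k=0$ always qualifies.

The set $A_h^{k_i}$ contains at least a fraction $(k_i-2)/L$ of $V_w$. A user receives at most $K$ visits, so she lies in at most $K$ of these $L$ sets. Averaging over $V_w$ gives
$$\sum_{i=1}^Lk_i/L\le K+2. \tag{11}$$

We sort the seeds that fill slots of stage $i$ by their rank.

*Rank $i$.* At most $\tau$ of them arrive up to the time when $h$ is listed, or in total if it never is. A later one is recorded by counter (a) for $k=\min\{k_i+1,L\}$, unless $k_i<L$ and she arrives after $A_h^{k_i+1}$ is complete. In that case $w_i$ avoids $A_h^{k_i+1}$ by the maximality of $k_i$, and the corresponding counter (b) records her. So there are at most $\tau+(12k_i+13)m_i/L$ such seeds.

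*Rank below $i$.* By (E2), there are fewer than $\tau$ of them.

*Rank above $i$.* A seed of rank $j$ contributes at most $\sum_{i<j}1/m_i\le2c_j/L$ to all earlier stages together. By (E1), these contributions total at most $2B/L=2$.

By (11), the value of the seed set under $w$ is at most
$$2L\tau/m_L+12(K+2)+13+2\le12K+40 .$$
This holds for all $w$ simultaneously. The failure events add $o(1)$ to the expected influence. ∎

**Theorem 5.3.** *For every large $n$, there is an instance with $n$ users, a common acceptance curve and XOS influence such that, for all $K\ge1$,*
$$\mathrm{OPT}_\infty\ge\Omega\!\left(\frac{\log\log n}{K\log\log\log n}\right)\mathrm{VIS}_K .$$

*Proof.* Take the largest $L$ with $R^{L+1}\le n$, and add users who contribute nothing. Then $\log\log n=\Theta(L\log L)$, and Lemma 5.2 applies. ∎

## 6 Extensions

### 6.1 Incorporating a Limit on the Number of Probed Users

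As in the extended model of [16], suppose that at most $W\ge1$ users may receive offers. Both optima below are taken under this constraint.

**Theorem 6.1.** *The bound of Theorem 4.7 holds for every $W$.*

*Proof.* *ALG I.* Run ALG I on the $W$ heavy users with the largest values of $I(\{v\})p_v(B)$, or on all heavy users if there are fewer. Whether a policy probes $v$ at all is independent of $\sigma_v$. The expected contribution of heavy seeds is therefore at most the sum of these $W$ values, and the proof of Lemma 4.1 applies. Lemma 4.2 is unchanged, and each path of its tree now involves at most $W$ users.

*Pruning.* Remove the coins of $v$ from $O_k$ whenever $2^{-k}p_v(z_k)<1/(80W)$. The coins of $v$ with price at most $z_k$ have total success probability at most $4p_v(z_k)$. They are independent of the event that the tree reaches $v$. Moreover, $2^{-k}p_v(z_k)$ at least halves when $k$ increases by one. The expected weight removed is thus at most $W\cdot4\cdot2/(80W)=1/10$. So (T3) holds with $1/10$ in place of $1/5$.

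*ALG II.* Run ALG II on the pruned sets, and also halt it once it has made $W$ offers. Inequalities (9) and (10) remain valid.

An offer made in a costly query of phase $k$ is accepted with conditional probability $p_v(z_k)\ge2^k/(80W)$. The expected number of such offers is therefore at most $\frac{80W}{64B}\mathbb E[T]$.

An offer made in a cheap query goes to a user of some type $j\le J$. At most $JW$ users are ever queried, and the type of a user is independent of everything before her first query. The expected number of these offers is at most $JW\cdot2\eta J=2W/J^2$.

Markov's inequality and (10) again give $\Pr[\text{halt}]=O(\mathbb E[X'])+O(J^{-2})$. The proof ends as in Theorem 4.7. ∎

### 6.2 Consecutive Offers under Submodular Influence

With unlimited consecutive offers, a policy can pay each seed the smallest coupon that she would accept. We now measure how much of this advantage $K$ offers retain. Let $\rho_1=1-1/e$, and let $\rho_K=1-1/(2K)$ for $K\ge2$.

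**Theorem 6.2.** *Let $I$ be monotone submodular with $I(\emptyset)=0$. Then $\mathrm{CON}_K\ge\rho_K\,\mathrm{CON}_\infty$. This holds under any downward-closed constraints on the probed users and on the redeemed user–coupon pairs.*

*Even for $I(\mathcal U)=|\mathcal U|$ with a budget alone, the factor cannot exceed $1-1/e$ for $K=1$, or $1-1/(2K+2)$ for any $K$.*

*Proof.* We simulate an optimal policy for $\mathrm{CON}_\infty$ on fictitious thresholds. Consider a visit to $v$ whose last planned coupon has attractiveness $x>0$. For $y\in(0,x]$, let $c(y)$ be the coupon that this visit pays when the threshold is $y$.

Draw $U$ uniformly from $(0,1]$ and put $y_0=0$. If $K=1$, set $y_1=xe^{-U}$. Otherwise set $y_i=x(i-1+U)/K$ for $1\le i\le K$. For $i=1,\dots,K$, until $v$ accepts, offer $c(y_i)$ independently with probability
$$\frac{y_i-y_{i-1}}{p_{v,c(y_i)}-y_{i-1}}\le1 .$$
By induction, given $U$, she accepts at step $i$ with probability exactly $y_i-y_{i-1}$. In that case, declare her fictitious threshold to be $y_i$.

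The declared value has a density $\omega\le1$ of total mass $\rho_Kx$. Indeed, for $K=1$ we have $\omega=1$ on $[x/e,x]$, and for $K\ge2$ we have $\omega(y)=\min\{1,Ky/x\}$ on $(0,x]$. If she accepts nothing, draw her fictitious threshold from the density proportional to $1-\omega$ on $(0,1]$.

The fictitious threshold is uniform, so the simulation is exact. Every real seed is a simulated seed with the same payment, so all constraints hold.

Let $\Delta_v$ be the marginal influence of $v$ over the simulated seeds that precede her visit. By submodularity, the real seeds have influence at least the sum of their values $\Delta_v$. Given the past, $v$ becomes a simulated seed with probability $x$ and a real seed with probability $\rho_Kx$. Taking expectations proves the inequality.

For tightness, let $\kappa:[0,1]\to[0,1]$ be continuous and nondecreasing. The coupons are the multiples of $1/n$ in $[0,1]$, user $v$ accepts $c$ when $\kappa(\sigma_v)\le c$, and $B=n\int_0^1\kappa$. By the law of large numbers, $\mathrm{CON}_\infty=(1-o(1))n$.

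The number of seeds equals the total payment plus the sum of $1-c$ over the redeemed coupons. Hence
$$\frac{\mathrm{CON}_K}{n}\le\int_0^1\kappa\ +\max_{0=y_0\le y_1\le\dots\le y_K\le1}\ \sum_{i=1}^K(y_i-y_{i-1})\big(1-\kappa(y_i)\big).$$
For $K=1$ and $\kappa(y)=\max\{0,\,1-1/(ey)\}$, the right side is $(1-2/e)+1/e$. For $\kappa(y)=y$, equal spacing attains the maximum, and the right side is $1-1/(2K+2)$. ∎

## 7 Conclusion

For XOS influence under a hard budget, the ability to return to a user is worth a factor $(\log\log n)^{\Theta(1)}$ in the worst case. No fixed number of visits captures a constant fraction of the optimum, yet a single take-it-or-leave-it offer loses only this doubly logarithmic factor.

Two questions remain open. The first is to close the factor $\log\log n$ between Theorems 4.7 and 5.3. The second is whether the upper bound extends to all subadditive functions, since our proof relies on the additive weights in (T4).
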